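\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Rew}{\operatorname{Reg}^{\mathrm{ew}}}
\newcommand{\Rlog}{\operatorname{Reg}^{\log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Transductive Priors Are Universal:\\ A Complete Class Theorem for Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
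\maketitle

\begin{abstract}
We study sequential regression with the squared loss in the \emph{transductive} setup, where the set of design points is known in advance. Qian, Rakhlin and Zhivotovskiy used exponential weights with design-dependent priors to compete with unbounded linear classes, and asked for such priors for general classes. We prove that their method is universal. For every forecasting algorithm there is a single prior with the following property. Against every comparator, bounded or not, the worst-case regret of exponential weights on labels bounded by $m$ is at most that of the given algorithm on labels bounded by $Cm$. Here $C$ is an absolute constant, and there is no remainder term. The given algorithm may choose the order of the design points, while exponential weights faces an adversarial order.

It follows that exponential weights is minimax optimal up to an absolute constant, on every design, for every star-shaped class and every class bounded by $m/2$. It also follows that every class that is learnable in the distribution-free batch setup admits transductive priors with sublinear regret. For the logarithmic loss with unbounded labels, we show that in every Gaussian location model some Bayes mixture is within a constant factor of normalized maximum likelihood. Finally, we give an explicit prior that attains the chaining rates. The proofs combine rate-distortion duality with the Bednorz--Lata{\l}a theorem on Bernoulli processes.
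\end{abstract}

\section{Introduction}

Exponential weights is one of the oldest algorithms in sequential prediction. For the squared loss its learning rate is determined by the range of the labels, so the only thing left to choose is the prior. In \emph{transductive} online learning the learner knows the set of design points $x_1,\ldots,x_T$ before the game starts, although not the order in which they will arrive, and the prior may depend on this set. \citet{qrz} call such priors \emph{transductive}. They use them to obtain regret bounds for linear classes that involve neither the size of the design vectors nor the norm of the comparator. They leave open the construction of priors for general classes, other than uniform distributions on covers.

Behind this problem is a question about the method itself: which regret bounds can be obtained by choosing a prior? Identify a function with the vector $f\in\bR^T$ of its values on the design, and let $y\in[-m,m]^T$ be the vector of labels. For a prior $\mu$ on $\bR^T$, the predictions of \citet{vovk2001} satisfy
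\begin{equation}\label{eq:pacbayes}
\sum_{t=1}^T(y_t-\widehat y_t)^2\le\inf_{\rho}\Big\{\E_{g\sim\rho}\|y-g\|^2+2m^2\,\KL(\rho\|\mu)\Big\}.
\end{equation}
For linear functions on $\bR^d$, a Gaussian transductive prior turns \eqref{eq:pacbayes} into the optimal regret $O(dm^2\log T)$ of \citet{gghs}. For larger classes the picture has been less encouraging. If the metric entropy at scale $\delta$ is of order $\delta^{-p}$ with $p<2$, the uniform prior on a cover gives the bound $T^{p/(1+p)}$. The better rate $T^{p/(2+p)}$ was obtained by minimax arguments \citep{rs} and by a multi-level chaining algorithm \citep{gg}. Moreover, a prior only mixes prediction vectors that are fixed before the game, whereas a general algorithm can react to the labels in any way. One might therefore expect \eqref{eq:pacbayes} to have inherent limits.

We show that, up to a constant factor in the range of the labels, it has none. Let $\Reg_m(A,f)$ be the worst-case regret of an algorithm $A$ against the comparator $f$ on labels bounded by $m$. Let $\Rew_m(\mu,f)$ be the bound on the same quantity that \eqref{eq:pacbayes} gives for exponential weights. Our main theorem states that for \emph{every} algorithm $A$ there is a prior $\mu$ such that
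\begin{equation}\label{eq:intro}
\Rew_m(\mu,f)\le\Reg_{Cm}(A,f)\qquad\text{for all }f\in\bR^T,
\end{equation}
where $C$ is an absolute constant. No function class appears in this statement. Whatever guarantee $A$ has, be it in terms of dimension, sparsity, smoothness, or all of these at once, exponential weights inherits it through a single prior.

\begin{framed}
\noindent For transductive regression with the squared loss, designing an algorithm and designing a prior are the same problem. Up to an absolute constant in the label range, every oracle inequality that some algorithm satisfies is a consequence of the PAC-Bayesian bound \eqref{eq:pacbayes}. This requires no assumption on the design and no assumption on the comparators.
\end{framed}

In \eqref{eq:intro} the algorithm $A$ is allowed to choose the order of the design points, while the guarantee for exponential weights holds for an adversarial order. In particular, $A$ may shuffle the data and call a batch learner. This gives a converse to the transductive online-to-batch conversion of \citet{qrz}. For example, if an estimator has leave-one-out regret $R_n$ on all samples of size $n$ with labels bounded by $Cm$, then every design admits a prior whose regret is at most $\sum_{n\le T}R_n/n$.

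The result is an existence theorem, and we do not claim that the prior in \eqref{eq:intro} can be computed efficiently. For bounds based on metric entropy, however, a simple prior suffices. Draw three functions independently from a measure on the class, and add to the first a Gaussian multiple of the normalized difference of the other two.

\subsection{Main contributions and structure of the paper}

\begin{itemize}
\item In Section~\ref{sec:squared} we prove \eqref{eq:intro} (Theorem~\ref{thm:main}). We also prove a version in which both algorithms face the same label range (Theorem~\ref{thm:samerange}), and we deduce the minimax optimality of exponential weights. We then show that the prior may have to leave the convex hull of the class, and that $C$ cannot be replaced by $1$.
\item In Section~\ref{sec:log} we treat the logarithmic loss with Gaussian experts and unbounded labels. Every probability assignment is matched by a Bayes mixture up to a constant factor, simultaneously for all comparators.
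\item In Section~\ref{sec:explicit} we analyze the explicit three-point prior. It satisfies a local entropy integral bound, which closes the gap between $T^{p/(1+p)}$ and $T^{p/(2+p)}$.
\item In Section~\ref{sec:batch} we convert leave-one-out bounds and excess risk bounds into transductive priors.
\end{itemize}
Section~\ref{sec:future} lists open questions. Appendix~\ref{app:comparison} proves a comparison lemma.

\subsection{Review of related literature}

Our terminology comes from the complete class theorems of \citet{wald}, which say that statistical procedures can be matched by Bayes procedures. In sequential prediction, results of this type are known when the data are generated by a member of the class and the regret is measured in expectation \citep{haussler,ryabko}. The minimax theorem then supplies a prior on the class. For individual sequences it supplies a distribution on label sequences, and the optimal response to that distribution has no reason to be a mixture of fixed prediction vectors. For smooth parametric families under the logarithmic loss, \citet{tb} obtain asymptotically minimax regret with Bayes mixtures, using an enlarged model outside the case of exponential families. Our results are non-asymptotic and apply to arbitrary sets of comparators.

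A second line of work bounds the minimax regret of large classes without using a single prior; see \citet{cbl,rs,gg}. The single-cover bound that these works improve is studied by \citet{vovk2006}. The closest result to our Section~\ref{sec:log} is due to \citet{mourtada}, who determines the minimax regret of every Gaussian location model up to constants. We show that this value is attained, up to a constant, by a Bayes mixture. \citet{frs} give conditions under which a comparator-dependent regret bound is achievable by some algorithm. \citet{bhll} justify particular penalties, such as the $\ell_1$ norm, by covers with code lengths. Theorem~\ref{thm:main} shows that every achievable penalty can be justified by a prior.

The closest universality statement we know is that of \citet{sst}: mirror descent with a suitable regularizer is nearly optimal for online linear optimization. \citet{hek} recover a number of specific algorithms from exponential weights. Learners that choose their own order were studied by \citet{gs} and \citet{bkm}. In realizable classification this freedom matters, since for thresholds it reduces the number of mistakes from order $\log T$ to a constant. Our results show that it is worth very little in agnostic regression.

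Our proofs rely on the majorizing measure theorem of \citet{talagrand}, in the convex-order form of \citet{vh}, and on the theorem of \citet{bl}. We use the tensorization argument of \citet{liu} to combine them. Rate-distortion quantities also appear in the new proofs of the majorizing measure theorem by \citet{liu} and \citet{zadik}. The optimality conditions in Lemma~\ref{lem:decomposition} are classical in rate-distortion theory \citep{berger} and in maximum likelihood for mixtures \citep{lindsay}. We use them to write a distribution as a mixture of sub-Gaussian pieces, in the spirit of the decompositions of \citet{eldan} and \citet{eam}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $B(f,\delta)$ for the closed Euclidean ball. The symbols $\KL$ and $I(\cdot\,;\cdot)$ denote the Kullback--Leibler divergence and the mutual information, in natural logarithms. Throughout, $\varepsilon$ is a vector of independent uniform signs and $\xi$ is a standard Gaussian vector, both independent of everything defined before them. A random vector $W$ is \emph{$v$-sub-Gaussian} if $\E e^{\ip uW}\le e^{v\|u\|^2/2}$ for all $u$. Such a vector is centered.

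\section{Regression with the Squared Loss}\label{sec:squared}

We first recall the algorithm. Number the design points by $1,\ldots,T$, giving different numbers to repeated points. At round $t$ the adversary presents an index $i_t$ that has not yet appeared, the learner predicts $\widehat y_t$, and the label $y_{i_t}\in[-m,m]$ is revealed. Given a prior $\mu$ on $\bR^T$, set $\eta=1/(2m^2)$ and
\begin{equation}\label{eq:vovk}
\rho_t(dg)\propto e^{-\eta\sum_{s<t}(y_{i_s}-g_{i_s})^2}\mu(dg),
\qquad
\widehat y_t=\frac m2\log\frac{\E_{g\sim\rho_t}e^{-\eta(m-g_{i_t})^2}}{\E_{g\sim\rho_t}e^{-\eta(m+g_{i_t})^2}}.
\end{equation}

\begin{theorem}[\citealp{vovk2001}; see also {\citealp[Section 2]{qrz}}]\label{thm:vovk}
For every order and all $y\in[-m,m]^T$, the predictions \eqref{eq:vovk} satisfy
\[
\sum_{t=1}^T(y_{i_t}-\widehat y_t)^2\le\Lambda_{\mu,m}(y):=-2m^2\log\int e^{-\|y-g\|^2/(2m^2)}\,\mu(dg).
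\]
\end{theorem}

By the Donsker--Varadhan formula, $\Lambda_{\mu,m}(y)$ equals the right-hand side of \eqref{eq:pacbayes}. We write $\Lambda_\mu=\Lambda_{\mu,1}$. The regret of exponential weights against $f$ is at most
\[
\Rew_m(\mu,f):=\sup_{y\in[-m,m]^T}\big\{\Lambda_{\mu,m}(y)-\|y-f\|^2\big\},
\]
even if the order and the labels are chosen adaptively.

\subsection{The complete class theorem}

We compare exponential weights with algorithms that play an easier game.

\begin{definition}[Forecaster]
At each round $t$, a \emph{forecaster} $A$ selects an index $i_t$ that it has not selected before and a prediction $a_t\in\bR$. It then observes the label $z_{i_t}$. Its choices may depend on the past labels and on internal randomness. For a fixed label vector $z$, let $L_A(z)=\E\sum_t(z_{i_t}-a_t)^2$, which we assume to be finite. Set
\[
\Reg_M(A,f)=\sup_{z\in[-M,M]^T}\big\{L_A(z)-\|z-f\|^2\big\}.
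\]
\end{definition}

Any inductive or transductive algorithm, run in a fixed or a random order, is a forecaster.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every $T\ge1$, $m>0$ and every forecaster $A$, there is a prior $\mu$ on $[-m,m]^T$ with
\begin{equation}\label{eq:main}
\Rew_m(\mu,f)\le\Reg_{Cm}(A,f)\qquad\text{for all }f\in\bR^T.
\end{equation}
More generally, let $r:\bR^T\to\bR\cup\{+\infty\}$ and suppose that
\begin{equation}\label{eq:independent}
\E L_A(Z)\le\E\inf_{f\in\bR^T}\big\{\|Z-f\|^2+r(f)\big\}
\end{equation}
whenever $Z$ has independent coordinates in $\{-Cm,Cm\}$ and $\E Z\in[-m,m]^T$. Then some prior $\mu$ on $[-m,m]^T$ satisfies $\Rew_m(\mu,f)\le r(f)$ for all $f\in\bR^T$.
\end{theorem}

Three features deserve comment. First, the prior does not depend on $f$. Second, the coefficient of $\Reg_{Cm}(A,f)$ is exactly one. This matters for unbounded comparators, against which the regret is a difference of large terms and can be negative. Third, the forecaster only has to perform well on independent two-valued labels, while the conclusion holds for adversarial ones.

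The proof goes as follows. By duality, it suffices to consider a random label vector $Y$ and to approximate it by a vector $G$ that carries little information about $Y$. For the best such approximation, the residual $Y-G$ is sub-Gaussian given $G$. The residual can then be replaced by independent noise, and this only helps the comparators. The resulting labels are independent given $G$, so the loss of the forecaster on them controls the information in $G$. We prepare one lemma for each step.

\begin{lemma}[Duality]\label{lem:duality}
Let $Q=[-R,R]^T$ and $\Phi:Q\to\bR$. Suppose that every finitely supported random vector $Y$ in $Q$ can be coupled with a random vector $G$ in $Q$ so that
\begin{equation}\label{eq:dual}
\E\|Y-G\|^2+2I(Y;G)\le\E\Phi(Y).
\end{equation}
Then there is a prior $\mu$ on $Q$ such that $\Lambda_\mu(y)\le\Phi(y)$ for all $y\in Q$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $G$. The Donsker--Varadhan formula, with $\rho$ equal to the law of $G$ given $Y$, shows that $\E\Lambda_\nu(Y)$ is at most the left-hand side of \eqref{eq:dual}. Thus $\min_\mu\E[\Lambda_\mu(Y)-\Phi(Y)]\le0$ for every finitely supported $Y$.

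The probability measures on $Q$ form a weakly compact convex set, on which $\mu\mapsto\Lambda_\mu(y)$ is convex and continuous. By Sion's minimax theorem, for each finite set $Q_0\subset Q$ some $\mu$ satisfies $\Lambda_\mu\le\Phi$ on $Q_0$. The closed sets $\{\mu:\Lambda_\mu(y)\le\Phi(y)\}$, $y\in Q$, therefore have the finite intersection property, and so they have a common point.
\end{proof}

\begin{lemma}[Sub-Gaussian decomposition]\label{lem:decomposition}
Every finitely supported random vector $Y$ in $Q=[-R,R]^T$ can be coupled with a finitely supported random vector $G$ in $Q$ so that the following hold.
\begin{enumerate}
\item[(i)] Conditionally on $G$, the vector $Y-G$ is $2$-sub-Gaussian. In particular, $\E[Y\mid G]=G$.
\item[(ii)] For every random variable $V$ that is conditionally independent of $Y$ given $G$,
\[
2I(Y;G)\le\tfrac12\,\E\big\|G-\E[G\mid V]\big\|^2+2I(G;V).
\]
\end{enumerate}
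\end{lemma}

\begin{proof}
Let $k_g(y)=e^{-\|y-g\|^2/4}$ and $k_\nu(y)=\int k_g(y)\,\nu(dg)$. As $\nu$ ranges over the probability measures on $Q$, the vectors $(k_\nu(y))_{y\in\operatorname{supp}Y}$ fill the convex hull of a compact set of vectors with positive entries. By Carath\'eodory's theorem, $\E\log k_\nu(Y)$ has a finitely supported maximizer $\nu$. Projecting $g$ onto $Q$ does not decrease $k_g(y)$ for $y\in Q$. Hence $\nu$ is also a maximizer among all probability measures on $\bR^T$.

Differentiating along $(1-s)\nu+s\delta_g$ at $s=0$ gives
\[
\psi(g):=\E\frac{k_g(Y)}{k_\nu(Y)}\le1\qquad\text{for all }g\in\bR^T.
\]
Since $\int\psi\,d\nu=1$, we have $\psi=1$ on the support of $\nu$. Define $G$ by
\[
\bP(G=g\mid Y=y)=\nu(g)\,k_g(y)/k_\nu(y).
\]
Then $G$ has law $\nu$, and $\bP(Y=y\mid G=g)=\bP(Y=y)\,k_g(y)/k_\nu(y)$. For $u\in\bR^T$ it follows that
\[
\E\big[e^{\ip u{Y-g}-\|u\|^2}\,\big|\,G=g\big]=\E\Big[\frac{k_{g+2u}(Y)}{k_g(Y)}\,\Big|\,G=g\Big]=\psi(g+2u)\le1.
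\]
This proves (i).

For (ii), let $G'=\E[G\mid V]$ and let $\nu'$ be its law. By construction, $I(Y;G)=\E\log(k_G(Y)/k_\nu(Y))$. The optimality of $\nu$ and the Donsker--Varadhan formula give
\[
\E\|Y-G\|^2+4I(Y;G)=-4\E\log k_\nu(Y)\le-4\E\log k_{\nu'}(Y)\le\E\|Y-G'\|^2+4I(Y;G').
\]
Since $\E[Y\mid G,V]=G$, we have $\E\|Y-G'\|^2=\E\|Y-G\|^2+\E\|G-G'\|^2$. By data processing, $I(Y;G')\le I(G;V)$. Cancel $\E\|Y-G\|^2$ and divide by two.
\end{proof}

The vector $G$ is optimal when information is charged at rate $4$, while \eqref{eq:dual} charges only $2$. This produces the factor $1/2$ in (ii), and it is the reason why \eqref{eq:main} has leading constant one.

The next lemma follows from known results; we give the derivation in Appendix~\ref{app:comparison}.

\begin{lemma}[Comparison with random signs]\label{lem:comparison}
There is an absolute constant $\kappa\ge2$ with the following property. If $W$ is a finitely supported $b^2$-sub-Gaussian vector in $[-b,b]^T$, then $\E\phi(W)\le\E\phi(\kappa b\,\varepsilon)$ for every convex function $\phi:[-\kappa b,\kappa b]^T\to\bR$.
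\end{lemma}

The last lemma is the only place in the proof where the forecaster is used.

\begin{lemma}[Loss on conditionally independent labels]\label{lem:forecaster}
Let $G$ be a finitely supported random vector in $[-b,b]^T$ and let $M>b$. Given $G$, let $Z$ have independent coordinates in $\{-M,M\}$ with $\E[Z\mid G]=G$. For any forecaster $A$, the quantity $\Delta=\E L_A(Z)-\E\|Z-G\|^2$ satisfies
\[
\E\big\|G-\E[G\mid Z]\big\|^2\le\Delta
\qquad\text{and}\qquad
I(G;Z)\le\frac{\Delta}{M^2-b^2}.
\]
\end{lemma}

\begin{proof}
By conditioning on its internal randomness, we may assume that $A$ is deterministic. Given $G$ and the first $t-1$ observed labels, the index $i_t$ and the prediction $a_t$ are determined, and $Z_{i_t}$ has mean $G_{i_t}$. Therefore
\[
\Delta=\sum_{t=1}^T\E(G_{i_t}-a_t)^2.
\]
The vector with entry $a_t$ in position $i_t$ is a function of $Z$. Its mean squared distance to $G$ is at least that of $\E[G\mid Z]$, which gives the first inequality.

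Let $\bar a_t$ be $a_t$ clipped to $[-b,b]$. Let $q$ be the law on $\{-M,M\}^T$ obtained by running $A$ and drawing the label at round $t$ with mean $\bar a_t$. The $\chi^2$-divergence of the law on $\{-M,M\}$ with mean $g$ from the law with mean $a$ equals $(g-a)^2/(M^2-a^2)$. By the chain rule and the bound $\KL\le\chi^2$,
\[
I(G;Z)\le\E\,\KL(P_{Z\mid G}\,\|\,q)\le\sum_{t=1}^T\E\frac{(G_{i_t}-\bar a_t)^2}{M^2-\bar a_t^2}\le\frac{\Delta}{M^2-b^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first claim is the second one with $r=\Reg_{Cm}(A,\cdot)$. By scaling we take $m=1$, and we may assume that $r$ is not identically $+\infty$. Set $C=1+2\kappa\ge5$ and define
\[
\Phi(z)=\inf_f\big\{\|z-f\|^2+r(f)\big\},
\qquad
h(z)=\|z\|^2-\Phi(z)=\sup_f\big\{2\ip zf-\|f\|^2-r(f)\big\}.
\]
The function $h$ is a supremum of affine functions, so it is convex. By \eqref{eq:independent} with $\E Z=0$, it is finite at the vertices of $[-C,C]^T$, and hence on this whole cube. Our goal is a prior with $\Lambda_\mu\le\Phi$ on $[-1,1]^T$, so we verify the hypothesis of Lemma~\ref{lem:duality}.

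Let $Y$ be finitely supported in $[-1,1]^T$, and take $G$ from Lemma~\ref{lem:decomposition}. Given $G$, the vector $Y-G$ lies in $[-2,2]^T$ and is $2$-sub-Gaussian. Lemma~\ref{lem:comparison} with $b=2$, applied conditionally on $G$, gives
\[
\E h(Y)\le\E h(G+2\kappa\varepsilon).
\]
The vector $G+2\kappa\varepsilon$ lies in $[-C,C]^T$. Round its coordinates independently to $\pm C$, preserving their means, and call the result $Z$. By Jensen's inequality, $\E h(Y)\le\E h(Z)$. Given $G$, the vector $Z$ is independent of $Y$, has independent coordinates, and has mean $G$.

Let $\Delta=\E L_A(Z)-\E\|Z-G\|^2$. Assumption \eqref{eq:independent}, applied conditionally on $G$, gives $\E\Phi(Z)\ge\E L_A(Z)$. Since $\E[Y\mid G]=\E[Z\mid G]=G$, we obtain
\begin{align}
\E\Phi(Y)&\ge\E\|Y\|^2-\E\|Z\|^2+\E\Phi(Z)\notag\\
&=\E\|Y-G\|^2-\E\|Z-G\|^2+\E\Phi(Z)\label{eq:transfer}\\
&\ge\E\|Y-G\|^2+\Delta.\notag
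\end{align}
On the other hand, Lemma~\ref{lem:decomposition}(ii) with $V=Z$ and Lemma~\ref{lem:forecaster} give
\[
2I(Y;G)\le\frac\Delta2+\frac{2\Delta}{C^2-1}\le\Delta.
\]
The last two displays prove \eqref{eq:dual}, and Lemma~\ref{lem:duality} provides the prior.
\end{proof}

\subsection{Minimax optimality with the same label range}

If the comparators stay away from the ends of the label range, the range does not have to be enlarged.

\begin{theorem}\label{thm:samerange}
Let $C'=8\kappa+4$. For every $T\ge1$, $m>0$ and every forecaster $A$, there is a prior $\mu$ on $[-m,m]^T$ with
\[
\Rew_m(\mu,f)\le C'\Reg_m(A,f)\qquad\text{for all }f\in[-m/2,m/2]^T.
\]
\end{theorem}

\begin{proof}
Take $m=1$, $Q'=[-1/2,1/2]^T$ and $r=\Reg_1(A,\cdot)$. The function $r$ is either identically $+\infty$, in which case there is nothing to prove, or finite and continuous. Let
\[
\Phi(y)=\min_{f\in Q'}\big\{\|y-f\|^2+C'r(f)\big\}.
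\]
Let $Y$ be finitely supported in $[-1,1]^T$. Let $F$ be a minimizer in the definition of $\Phi(Y)$, chosen as a function of $Y$, and put $\bar r=\E r(F)$. We verify \eqref{eq:dual} by testing $A$ on two kinds of labels.

First, given $Y$, let $Z\in\{-1,1\}^T$ have independent coordinates and mean $F$. Set $U=\E[F\mid Z]\in Q'$. We have $\E L_A(Z)-\E\|Z-F\|^2\le\bar r$, so Lemma~\ref{lem:forecaster} gives
\begin{equation}\label{eq:center}
\E\|F-U\|^2\le\bar r,\qquad I(Y;Z)=I(F;Z)\le\tfrac43\bar r.
\end{equation}

Second, fix $u\in Q'$ and consider the labels $u+\varepsilon/2$. Each of them has variance $1/4$ given the past, so $\E L_A(u+\varepsilon/2)\ge T/4$. By the definition of $r$, we also have $L_A(u+\varepsilon/2)\le T/4-\phi_u(\varepsilon)$, where
\[
\phi_u(w)=\max_{f\in Q'}\big\{\ip w{f-u}-\|f-u\|^2-r(f)\big\}.
\]
Thus the convex function $\phi_u$ satisfies $\E\phi_u(\varepsilon)\le0$.

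Now construct $G$ by applying Lemma~\ref{lem:decomposition} to the conditional law of $Y$ given each value of $Z$. Lemma~\ref{lem:comparison} with $b=2$, applied conditionally on $(Z,G)$, gives $\E\phi_U\big((Y-G)/(2\kappa)\big)\le0$. Choose $f=F$ in the maximum defining $\phi_U$, and use \eqref{eq:center} and $\E[Y-G\mid Z,G]=0$. This yields
\[
\E\ip{Y-G}{F-G}=\E\ip{Y-G}{F-U}\le2\kappa\big(\E\|F-U\|^2+\bar r\big)\le4\kappa\bar r.
\]
Expanding $\|Y-F\|^2$ around $G$, we get
\begin{equation}\label{eq:distortion}
\E\|Y-G\|^2\le\E\|Y-F\|^2-\E\|F-G\|^2+8\kappa\bar r.
\end{equation}
Lemma~\ref{lem:decomposition}(ii) with a constant $V$, applied conditionally on $Z$, gives
\[
2I(Y;G\mid Z)\le\tfrac12\E\big\|G-\E[G\mid Z]\big\|^2\le\tfrac12\E\|G-U\|^2\le\E\|F-G\|^2+\bar r.
\]
Finally, $I(Y;G)\le I(Y;Z)+I(Y;G\mid Z)$. Combining this with \eqref{eq:center} and \eqref{eq:distortion}, we obtain
\[
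\E\|Y-G\|^2+2I(Y;G)\le\E\|Y-F\|^2+\big(8\kappa+\tfrac{11}3\big)\bar r\le\E\Phi(Y).
\]
Lemma~\ref{lem:duality} completes the proof.
\end{proof}

For a nonempty class $\cF\subseteq\bR^T$, let $\cV_m(\cF)$ be the minimax regret in the transductive game with adversarial order and labels in $[-m,m]$. Define also the values for self-directed forecasters and for exponential weights:
\[
\cV^{\mathrm{sd}}_m(\cF)=\inf_A\sup_{f\in\cF}\Reg_m(A,f),
\qquad
\cV^{\mathrm{ew}}_m(\cF)=\inf_\mu\sup_{f\in\cF}\Rew_m(\mu,f).
\]

\begin{corollary}\label{cor:minimax}
For every nonempty $\cF\subseteq\bR^T$,
\[
\cV^{\mathrm{sd}}_m(\cF)\le\cV_m(\cF)\le\cV^{\mathrm{ew}}_m(\cF)\le\cV^{\mathrm{sd}}_{Cm}(\cF).
\]
If $\cF$ is star-shaped about the origin, or if $\cF\subseteq[-m/2,m/2]^T$, then the first three quantities agree up to an absolute constant factor.
\end{corollary}

\begin{proof}
The first inequality holds because a transductive algorithm run in a fixed order is a forecaster. The other two follow from Theorems~\ref{thm:vovk} and~\ref{thm:main}. If $\cF$ is star-shaped, then $\cF/C\subseteq\cF$, and scaling gives $\cV^{\mathrm{sd}}_{Cm}(\cF)=C^2\cV^{\mathrm{sd}}_m(\cF/C)\le C^2\cV^{\mathrm{sd}}_m(\cF)$. The bounded case follows from Theorem~\ref{thm:samerange}.
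\end{proof}

Star-shaped classes include linear, sparse and low-rank predictors, monotone and convex functions, all norm balls, and neural networks with an unconstrained linear output layer. The corollary applies to each design separately, so it is stronger than a statement about the worst design.

\subsection{Separation between proper and improper priors}

The priors above need not be supported on the class. This is unavoidable, even for convex and symmetric classes.

\begin{proposition}\label{prop:proper}
Let $m=1$ and $T=k^3$ for an integer $k\ge2$. There is a convex symmetric class $\cF$ with $\cV_1(\cF)\le4$ such that, for every prior supported on $\cF$, the algorithm \eqref{eq:vovk} has regret at least $T^{1/3}/2$ on some label sequence.
\end{proposition}

By Corollary~\ref{cor:minimax}, a prior that leaves this class achieves regret $O(1)$.

\begin{proof}
Split the indices into $k$ blocks of size $n=k^2$. Let $\cF$ consist of the vectors that are constant on each block, with entries in $[-1/n,1/n]$. On each block, projected gradient descent started at zero has gradients bounded by $4$, and so has regret at most $4\sqrt n/n$. Hence $\cV_1(\cF)\le4k/\sqrt n=4$.

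Let $\mu$ be supported on $\cF$, and write $w_t(s)=\E_{g\sim\rho_t}e^{-(s-g_{i_t})^2/2}$. By \eqref{eq:vovk} there is a number $\delta_t$ such that $e^{-(s-\widehat y_t)^2/2}=e^{\delta_t/2}w_t(s)$ for both $s=1$ and $s=-1$. Adding these two identities gives
\[
1\ge e^{-\widehat y_t^2/2}\cosh\widehat y_t=e^{\delta_t/2}\,\E_{g\sim\rho_t}\big[e^{-g_{i_t}^2/2}\cosh g_{i_t}\big]\ge e^{\delta_t/2-1/(2n^2)}.
\]
Thus $\delta_t\le1/n^2$. For $y\in\{-1,1\}^T$ the terms $-2\log w_t(y_{i_t})$ sum to $\Lambda_\mu(y)$, so the total loss is at least $\Lambda_\mu(y)-T/n^2$.

Let $Y$ be constant on each block, with independent uniform signs across blocks. By Jensen's inequality,
\[
\E\Lambda_\mu(Y)\ge T-2\log\int\E e^{\ip Yg}\mu(dg)\ge T-2k\log\cosh1\ge T-k.
\]
The best member of $\cF$ has loss $T(1-1/n)^2=T-2k+k/n$. The expected regret is therefore at least $k-2k/n\ge k/2$.
\end{proof}

We next show that the use of Lemma~\ref{lem:comparison} cannot be avoided, because Theorem~\ref{thm:main} implies the comparison.

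\begin{proposition}\label{prop:converse}
Suppose that \eqref{eq:main} holds with a constant $C\ge1$ for all $T$ and $A$. Then $\E\phi(W)\le\E\phi(C\varepsilon)$ for every $1$-sub-Gaussian vector $W$ in $[-1,1]^T$ and every convex $\phi:\bR^T\to\bR$. In particular, \eqref{eq:main} is false for $C=1$.
\end{proposition}

\begin{proof}
Normalize so that $\E\phi(C\varepsilon)=0$. The multilinear polynomial that agrees with $\phi$ on $\{-C,C\}^T$ then has no constant term, so it can be written as $\sum_tb_t(z_1,\ldots,z_{t-1})z_t$. By Jensen's inequality it is at least $\phi$ on $[-C,C]^T$. For $\delta>0$, let $A$ predict $\delta b_t$ in the natural order. On $[-C,C]^T$ we have
\[
L_A(z)\le\|z\|^2-2\delta\phi(z)+K\delta^2,
\]
where $K$ does not depend on $\delta$. Let $\mu$ be the prior given by \eqref{eq:main} with $m=1$.

For $y\in[-1,1]^T$, take a subgradient $v$ of $\phi$ at $y$ and set $f=\delta v$. Then
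\[
\Reg_C(A,f)\le2\delta\big(\ip yv-\phi(y)\big)-\|f\|^2+K\delta^2,
\]
and \eqref{eq:main} gives $\Lambda_\mu(y)\le\|y\|^2-2\delta\phi(y)+K\delta^2$. Hence
\[
2\delta\,\E\phi(W)-K\delta^2\le2\,\E\log\int e^{\ip Wg-\|g\|^2/2}\mu(dg)\le0,
\]
where the last step uses Jensen's inequality and the sub-Gaussian bound. Divide by $\delta$ and let $\delta\to0$.

For the last claim, let $T=3$. Let $W$ equal each of $\pm(1,1,1)$ with probability $1/6$, and $0$ otherwise. Comparing power series gives $(2+\cosh s)/3\le e^{s^2/6}$, so $W$ is $1$-sub-Gaussian. For $\phi(w)=(w_1+w_2+w_3-2)_+$ we have $\E\phi(W)=1/6>1/8=\E\phi(\varepsilon)$.
\end{proof}

\section{Logarithmic Loss with Unbounded Labels}\label{sec:log}

We now drop the bound on the labels and predict with densities. Let $p_f$ be the density of $\mathcal N(f,I_T)$. A sequential probability assignment is a density $q$ on $\bR^T$, and its regret against $f$ is
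\[
\Rlog(q,f)=\sup_{y\in\bR^T}\log\frac{p_f(y)}{q(y)}\in[0,+\infty].
\]
Exponential weights with prior $\mu$ corresponds to the Bayes mixture $p_\mu=\int p_g\,\mu(dg)$. For binary labels, every probability assignment is trivially a mixture of deterministic experts. In contrast, Gaussian mixtures form a very restricted set of densities. They nevertheless suffice.

\begin{theorem}\label{thm:log}
There is an absolute constant $C''$ such that for every $T\ge1$ and every density $q$ on $\bR^T$, there is a prior $\mu$ on $\bR^T$ with
\[
\Rlog(p_\mu,f)\le C''\Rlog(q,f)\qquad\text{for all }f\in\bR^T.
\]
If the inequality is required only for $f$ in a linear subspace $E$, then $\mu$ can be supported on $E$.
\end{theorem}

Let $q$ be the normalized maximum likelihood density of a class $\cF$ \citep{shtarkov}, whenever it exists. The theorem gives a Bayes mixture with regret at most $C''\log\int\sup_{f\in\cF}p_f$, which is $C''$ times the minimax value. For linear regression with an arbitrary constraint or penalty on the parameter $\theta\in\bR^d$, the last part of the theorem says that one can use a prior on $\theta$ itself.

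The role of Lemma~\ref{lem:comparison} is now played by the following result.

\begin{theorem}[{\citealp[Theorem 1.1]{vh}}]\label{thm:vh}
There is an absolute constant $c\ge1$ such that $\E\phi(W)\le\E\phi(c\,\xi)$ for every $1$-sub-Gaussian vector $W$ in $\bR^n$ and every convex $\phi:\bR^n\to\bR$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Set $C''=\sigma^2=2c^2\ge2$ and $r=\Rlog(q,\cdot)$. We may assume that $r$ is not identically $+\infty$. The function
\[
\Phi(z)=\inf_f\big\{\|z-f\|^2+2\sigma^2r(f)\big\}
\]
is then finite and nonnegative, and $h=\|\cdot\|^2-\Phi$ is convex.

Let $p_{f,\sigma}$ be the density of $\mathcal N(f,\sigma^2I_T)$, and let $q_\sigma$ be the convolution of $q$ with $\mathcal N(0,(\sigma^2-1)I_T)$. Convolving the inequality $q\ge e^{-r(f)}p_f$ gives $q_\sigma\ge e^{-r(f)}p_{f,\sigma}$ for all $f$. Consequently, for all $z$ and $g$,
\begin{equation}\label{eq:logphi}
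\Phi(z)-\|z-g\|^2\ge2\sigma^2\log\frac{p_{g,\sigma}(z)}{q_\sigma(z)}.
\end{equation}

Let $Y$ be finitely supported in $[-R,R]^T$, take $G$ from Lemma~\ref{lem:decomposition}, and set $Z=G+\sigma\xi$. Theorem~\ref{thm:vh}, applied conditionally on $G$, gives $\E h(Y)\le\E h(Z)$. As in \eqref{eq:transfer},
\[
\E\Phi(Y)\ge\E\|Y-G\|^2+\Delta,\qquad\text{where }\Delta=\E\Phi(Z)-\E\|Z-G\|^2.
\]
By \eqref{eq:logphi}, $\Delta\ge2\sigma^2\,\E\,\KL(p_{G,\sigma}\|q_\sigma)\ge2\sigma^2I(G;Z)$.

Let $e(s)$ be the minimum mean squared error of estimating $G$ from $\sqrt s\,G+\xi$. This function is nonincreasing, and the identity of \citet{gsv} states that $I(G;Z)=\frac12\int_0^{1/\sigma^2}e(s)\,ds$. Hence $\E\|G-\E[G\mid Z]\|^2\le2\sigma^2I(G;Z)\le\Delta$. Lemma~\ref{lem:decomposition}(ii) now gives
\[
2I(Y;G)\le\frac\Delta2+\frac\Delta{\sigma^2}\le\Delta.
\]
By Lemma~\ref{lem:duality}, there is a prior $\mu_R$ with $\Lambda_{\mu_R}\le\Phi$ on $[-R,R]^T$.

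Along a sequence $R\to\infty$, the measures $\mu_R$ converge vaguely to a measure $\mu$ of mass at most one. The function $g\mapsto e^{-\|y-g\|^2/2}$ vanishes at infinity, so
\[
\int e^{-\|y-g\|^2/2}\mu(dg)\ge e^{-\Phi(y)/2}>0\qquad\text{for all }y\in\bR^T.
\]
Normalizing $\mu$ preserves this inequality. Therefore
\[
\log\frac{p_f(y)}{p_\mu(y)}=\tfrac12\big(\Lambda_\mu(y)-\|y-f\|^2\big)\le\sigma^2r(f).
\]

Finally, let $P$ be the orthogonal projection onto $E$, and let $\mu'$ be the image of $\mu$ under $P$. Since $\|y-Pg\|^2\le\|y-Py\|^2+\|Py-g\|^2$, for $f\in E$ we have
\[
\Lambda_{\mu'}(y)\le\|y-Py\|^2+\Lambda_\mu(Py)\le\|y-f\|^2+2\sigma^2r(f).\qedhere
\]
\end{proof}

\section{An Explicit Prior for General Classes}\label{sec:explicit}

Proposition~\ref{prop:proper} suggests that a good prior should exaggerate the small differences between members of the class. The following construction does so. In this section $m=1$.

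\begin{definition}[Three-point prior]
Let $\nu$ be a probability measure on $[-1,1]^T$. Write $u(v)=v/\|v\|$, with $u(0)=0$. The \emph{three-point prior} $\nu^\sharp$ is the law of $g+\zeta\,u(g'-g'')$, where $g,g',g''\sim\nu$ and $\zeta\sim\mathcal N(0,1)$ are independent.
\end{definition}

\begin{theorem}\label{thm:explicit}
Let $f\in\bR^T$ and $H(\delta)=\log\big(1/\nu(B(f,\delta))\big)$. For all $0<\alpha\le\tau$,
\[
\Rew_1(\nu^\sharp,f)\le3+24\tau+20\tau^2+2H(\tau)+34\int_\alpha^\tau\sqrt{H(\delta)}\,d\delta+16\alpha\sqrt T.
\]
\end{theorem}

The prior depends on neither $\alpha$ nor $\tau$, and the bound involves only the mass of $\nu$ near $f$. As an example, suppose that $\cF\subseteq[-1,1]^T$ has covers of radius $\delta\sqrt T$ and log-cardinality at most $\delta^{-p}$ for $0<\delta\le1$. Let $\nu$ give weight $2^{-j-1}$ to the uniform measure on the cover with $\delta=2^{-j}$, $j\ge0$. Then $H(\delta\sqrt T)=O_p(\delta^{-p})$ for every $f\in\cF$. Take $\tau^2=T^{p/(2+p)}$. For $p<2$, letting $\alpha\to0$ gives regret $O_p(T^{p/(2+p)})$. For $p>2$, the choice $\alpha=T^{1/2-1/p}$ gives $O_p(T^{1-1/p})$. These are the rates of \citet{rs}, now attained by \eqref{eq:vovk}.

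The proof uses an idea familiar from the convex hull form of the majorizing measure theorem \citep{talagrand}: a chain is controlled by its worst normalized link. If all links are weakly correlated with the residual, the usual chaining bound applies. Otherwise, moving along the worst link gains enough to pay for the whole chain.

\begin{proof}
Assume that the right-hand side is finite, and fix $y\in[-1,1]^T$. Let $\tau_k=2^{-k}\tau$ and $H_k=H(\tau_k)$, and let $K\ge0$ be the smallest integer with $\tau_K\le4\alpha$. For $1\le k\le K$ we have $\tau_{k+1}>\alpha$. Since $H$ is nonincreasing,
\begin{equation}\label{eq:dudley}
\sum_{k=1}^K\tau_k\sqrt{H_k}\le2\int_\alpha^\tau\sqrt{H(\delta)}\,d\delta.
\end{equation}
Let $\nu_k$ be $\nu$ conditioned on $B(f,\tau_k)$. Draw $a\sim\nu_0$ and $f_k\sim\nu_k$, $0\le k\le K$, independently. Define $s_k=\ip{y-a}{u(f_k-f_{k-1})}$, and define $S\ge0$ by
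\[
S^2=\max\Big\{0,\ \max_{1\le k\le K}\big(s_k^2-8H_k-4k\big)\Big\}.
\]

If $w$ is a unit vector or zero, a Gaussian integral gives
\[
\E_\zeta\,e^{-\|y-a-\zeta w\|^2/2}\ge2^{-1/2}\,e^{-\|y-a\|^2/2+\ip{y-a}w^2/4}.
\]
Write $J=e^{-\Lambda_{\nu^\sharp}(y)/2}$. Since $\nu\ge e^{-H_k}\nu_k$ and $H_{k-1}\le H_k$, we have, for $1\le k\le K$,
\[
\sqrt2J\ge e^{-H_0}\,\E e^{-\|y-a\|^2/2}
\qquad\text{and}\qquad
\sqrt2J\ge e^{-H_0-2H_k}\,\E e^{-\|y-a\|^2/2+s_k^2/4}.
\]
The first inequality also holds when $K=0$. Add these inequalities with weights $1$ and $e^{-k}$, whose sum is less than $2$. This gives $2\sqrt2J\ge e^{-H_0}\E e^{-\|y-a\|^2/2+S^2/4}$. By Jensen's inequality,
\begin{equation}\label{eq:gain}
\Lambda_{\nu^\sharp}(y)\le3+2H_0+\E\|y-a\|^2-\tfrac12\E S^2.
\end{equation}

Next, $\|y-a\|^2-\|y-f\|^2\le2\ip{y-a}{f-a}$, and the right-hand side equals
\[
2\ip{y-a}{f_0-a}+2\sum_{k=1}^K\ip{y-a}{f_k-f_{k-1}}+2\ip{y-a}{f-f_K}.
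\]
The vectors $a$ and $f_0$ are independent with the same law, so the first term has expectation $2\E\|a-\E a\|^2\le2\tau^2$. The last term is at most $16\alpha\sqrt T$, because $\|y-a\|\le2\sqrt T$. For the middle term, use $\|f_k-f_{k-1}\|\le3\tau_k$ and $|s_k|\le S+\sqrt{8H_k}+2\sqrt k$. Together with \eqref{eq:dudley}, these bound it by
\[
6\tau S+34\int_\alpha^\tau\sqrt{H(\delta)}\,d\delta+24\tau.
\]
Substitute into \eqref{eq:gain} and use $6\tau S-S^2/2\le18\tau^2$.
\end{proof}

\section{Batch-to-Online Conversion}\label{sec:batch}

\citet{qrz} show that a transductive regret bound implies an excess risk bound for i.i.d.\ data. Theorem~\ref{thm:main} lets us go in the opposite direction. Let $\cF$ be any class of real-valued functions on a set $\cX$, and let $M=Cm$.

\begin{corollary}\label{cor:batch}
Fix design points $x_1,\ldots,x_T\in\cX$.
\begin{enumerate}
\item[(a)] Suppose that a learning rule, symmetric in its sample, satisfies
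\[
\sum_{j=1}^n\big(z_j-\widehat f_{-j}(x'_j)\big)^2\le\inf_{f\in\cF}\sum_{j=1}^n\big(z_j-f(x'_j)\big)^2+R_n
\]
for every $n\le T$ and every sample $(x'_j,z_j)_{j\le n}$ with $|z_j|\le M$. Here $\widehat f_{-j}$ is trained without the $j$-th pair. Then some prior $\mu$ satisfies
\[
\sup_{f\in\cF}\Rew_m(\mu,f)\le\sum_{n=1}^T\frac{R_n}n.
\]
\item[(b)] Suppose that a learning rule trained on $n$ i.i.d.\ pairs has expected excess risk at most $\gamma_n$ with respect to $\cF$, for every finitely supported distribution on $\cX\times[-M,M]$. Then some prior $\mu$ satisfies
\[
\sup_{f\in\cF}\Rew_m(\mu,f)\le T\gamma_n+nM^2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to exhibit a forecaster with the stated regret on labels $z\in[-M,M]^T$. Fix $z$ and $f\in\cF$.

For (a), visit the points in a uniformly random order, and predict with the rule trained on the pairs seen so far. Given the set of the first $n$ indices, $i_n$ is uniform on this set. The expected loss at round $n$ is therefore at most
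\[
\frac1n\,\E\sum_{s=1}^n\big(z_{i_s}-f(x_{i_s})\big)^2+\frac{R_n}n=\frac{\|z-f\|^2}T+\frac{R_n}n.
\]
Summing over $n$ gives the claim.

For (b), draw $n$ indices uniformly with replacement. Visit the distinct ones first and predict zero, at a cost of at most $nM^2$. This provides an i.i.d.\ sample from the uniform distribution on the pairs $(x_i,z_i)$. Train the rule on it, and use the resulting function $\widehat f$ on the remaining points. The expected loss there is at most
\[
\E\sum_{i=1}^T\big(z_i-\widehat f(x_i)\big)^2\le\|z-f\|^2+T\gamma_n.\qedhere
\]
\end{proof}

Part (a) shows that leave-one-out arguments can beat the best transductive prior by at most a harmonic sum. For instance, the bound $R_n=O(dM^2)$ of \citet{fw} gives back the regret $O(dm^2\log T)$ for unbounded linear classes.

Part (b) shows that if a class is distribution-free learnable for every label bound, then it admits transductive priors with regret $o(T)$, uniformly over designs. For unbounded classes this cannot be proved by clipping and covering. Indeed, let $\cX$ be a disjoint union of sets $\cX_k$ of size $k$, and let $\cF$ contain all functions with values in $\{-k,k\}$ on each $\cX_k$. This class is learnable: on $\cX_k$ with $k\ge2m$, predicting zero is at least as good as any of its members, and only finitely many points remain. Yet its clipped version realizes every vector in $\{-m,m\}^T$ on the design $\cX_T$ when $T\ge m$.

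\section{Directions for Future Work}\label{sec:future}

\begin{itemize}
\item The prior in Theorem~\ref{thm:main} solves a convex feasibility problem over measures on $[-m,m]^T$. We do not know when an efficient forecaster is matched by a prior whose posteriors can be sampled efficiently.
\item The best constant $C$ in \eqref{eq:main} is unknown. Proposition~\ref{prop:converse} and the proof of Theorem~\ref{thm:main} tie it to the best constant in the comparison with random signs.
\item For logistic regression with an arbitrary constraint set, it is natural to ask whether a prior on the parameter space is always optimal up to a constant, as in Theorem~\ref{thm:log}. Our argument does not settle this, nor does it cover first-order bounds for the hinge loss.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Barron et~al.(2008)]{bhll} A.~R. Barron, C.~Huang, J.~Q. Li, and X.~Luo. The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}, 2008.

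\bibitem[Bednorz and Lata{\l}a(2014)]{bl} W.~Bednorz and R.~Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Annals of Mathematics}, 180:1167--1203, 2014.

\bibitem[Ben-David et~al.(1997)]{bkm} S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29, 1997.

\bibitem[Berger(1971)]{berger} T.~Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem[Cesa-Bianchi and Lugosi(2001)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. Worst-case bounds for the logarithmic loss of predictors. \emph{Machine Learning}, 43, 2001.

\bibitem[El~Alaoui and Montanari(2022)]{eam} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.

\bibitem[Eldan(2020)]{eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 2020.

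\bibitem[Forster and Warmuth(2002)]{fw} J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64, 2002.

\bibitem[Foster et~al.(2015)]{frs} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Adaptive online learning. In \emph{NeurIPS}, 2015.

\bibitem[Gaillard and Gerchinovitz(2015)]{gg} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.

\bibitem[Gaillard et~al.(2019)]{gghs} P.~Gaillard, S.~Gerchinovitz, M.~Huard, and G.~Stoltz. Uniform regret bounds over $\bR^d$ for the sequential linear regression problem with the square loss. In \emph{ALT}, 2019.

\bibitem[Goldman and Sloan(1994)]{gs} S.~A. Goldman and R.~H. Sloan. The power of self-directed learning. \emph{Machine Learning}, 14, 1994.

\bibitem[Guo et~al.(2005)]{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.

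\bibitem[Haussler(1997)]{haussler} D.~Haussler. A general minimax result for relative entropy. \emph{IEEE Transactions on Information Theory}, 43, 1997.

\bibitem[Lindsay(1983)]{lindsay} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Annals of Statistics}, 11, 1983.

\bibitem[Liu(2025)]{liu} J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

\bibitem[Mourtada(2023)]{mourtada} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem[Qian et~al.(2024)]{qrz} J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

\bibitem[Rakhlin and Sridharan(2014)]{rs} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.

\bibitem[Ryabko(2016)]{ryabko} D.~Ryabko. Universality of Bayesian mixture predictors. arXiv:1610.08249, 2016.

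\bibitem[Shtarkov(1987)]{shtarkov} Y.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.

\bibitem[Srebro et~al.(2011)]{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NeurIPS}, 2011.

\bibitem[Takeuchi and Barron(2024)]{tb} J.~Takeuchi and A.~R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

\bibitem[Talagrand(1987)]{talagrand} M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Mathematica}, 159:99--149, 1987.

\bibitem[van der Hoeven et~al.(2018)]{hek} D.~van der Hoeven, T.~van Erven, and W.~Kot{\l}owski. The many faces of exponential weights in online learning. In \emph{COLT}, 2018.

\bibitem[van Handel(2025)]{vh} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\bibitem[Vovk(2001)]{vovk2001} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

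\bibitem[Vovk(2006)]{vovk2006} V.~Vovk. Metric entropy in competitive on-line prediction. arXiv:cs/0609045, 2006.

\bibitem[Wald(1950)]{wald} A.~Wald. \emph{Statistical Decision Functions}. Wiley, 1950.

\bibitem[Zadik(2026)]{zadik} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\end{thebibliography}

\appendix

\section{Comparison of Bounded Sub-Gaussian Vectors with Random Signs}\label{app:comparison}

We derive Lemma~\ref{lem:comparison} from Theorem~\ref{thm:vh} and the Bernoulli theorem below. The passage from suprema of linear functions to general convex functions follows the tensorization argument of \citet{liu} and \citet{vh}, and we claim no novelty for it. For related comparisons, see the preprint \emph{Weak domination and convex order for Rademacher series} (arXiv:2612.36381).

For a finite set $S\subset\bR^n$, write $\beta(S)=\E\max_{s\in S}\ip s\varepsilon\ge0$.

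\begin{theorem}[{\citealp[Theorem 1.1]{bl}}]\label{thm:bl}
There is an absolute constant $L$ such that every finite set $S\subset\bR^n$ is contained in a sum $S_1+S_2$ with
\[
\sup_{s\in S_1}\|s\|_1\le L\beta(S)\qquad\text{and}\qquad\E\sup_{s\in S_2}\ip s\xi\le L\beta(S).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
By scaling, take $b=1$. Set $\kappa=\max\{2,(1+c)L\}$. Let $X$ be a $1$-sub-Gaussian vector in $[-1,1]^n$, in any dimension $n$, and let $S\subset\bR^n$ be finite. The sets $S_1$ and $S_2$ of Theorem~\ref{thm:bl} can be taken finite. Using $\|X\|_\infty\le1$ on $S_1$ and Theorem~\ref{thm:vh} on $S_2$, we get
\begin{equation}\label{eq:linear}
\E\max_{s\in S}\ip sX\le\max_{s\in S_1}\|s\|_1+c\,\E\max_{s\in S_2}\ip s\xi\le\kappa\,\beta(S).
\end{equation}

Each point $w$ in the support of $W$ is interior to $[-\kappa,\kappa]^T$. Hence there is an affine function $v\mapsto\ip{a(w)}v-d(w)$ that is at most $\phi$ on this cube and equals $\phi$ at $w$. Let $\bar d=\E d(W)$ and fix $\delta>0$. For $N\ge1$ consider the nonempty finite set
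\[
S_N=\Big\{\big(a(w_1),\ldots,a(w_N)\big):\ w_j\in\operatorname{supp}W,\ \sum_{j=1}^Nd(w_j)\le N(\bar d+\delta)\Big\}\subset\bR^{NT}.
\]
For sign vectors $\varepsilon^1,\ldots,\varepsilon^N\in\{-1,1\}^T$, every element of $S_N$ satisfies
\[
\sum_{j=1}^N\ip{a(w_j)}{\kappa\varepsilon^j}\le\sum_{j=1}^N\phi(\kappa\varepsilon^j)+N(\bar d+\delta).
\]
Therefore $\kappa\,\beta(S_N)\le N\big(\E\phi(\kappa\varepsilon)+\bar d+\delta\big)$.

Let $X=(W^1,\ldots,W^N)$ consist of independent copies of $W$. This vector is $1$-sub-Gaussian and lies in $[-1,1]^{NT}$. By the law of large numbers, $(a(W^1),\ldots,a(W^N))$ belongs to $S_N$ with probability tending to one. On this event,
\[
\max_{s\in S_N}\ip sX\ge\sum_{j=1}^N\big(\phi(W^j)+d(W^j)\big).
\]
Both sides are bounded in absolute value by a deterministic multiple of $N$, so
\[
\E\max_{s\in S_N}\ip sX\ge N\big(\E\phi(W)+\bar d\big)-o(N).
\]
Insert the two bounds into \eqref{eq:linear}, divide by $N$, and let $N\to\infty$ and then $\delta\to0$. This gives $\E\phi(W)\le\E\phi(\kappa\varepsilon)$.
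\end{proof}

\end{document}
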